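# Peng's Maximum Principle for McKean–Vlasov Stochastic Differential Equations Conditioned on an Arbitrary Sub-Filtration

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification (2020): 93E20, 49K45, 49N80, 60H10.*

*Keywords and phrases: Peng's maximum principle, conditional McKean–Vlasov equation, common noise, immersion of filtrations, spike variation.*

**Abstract.** We consider the control of a stochastic differential equation whose data depend on the law of the state conditioned on an arbitrary, control-independent sub-filtration. We assume no product structure, no immersion property and no convexity of the control domain. For data with bounded Lipschitz second derivatives, and with drift and diffusion bounded together with their first derivatives, we prove a maximum principle of Peng type. It contains the common noise principle of Spille and Stannat.

The main tool is a conditionally Gaussian extension of the probability space, which records what the sub-filtration learns about the noise inside a spike. It exists along a subsequence of spikes that does not depend on the data, and it yields the exact first variation of the cost as a weak limit in the spike time. We make the principle explicit for all immersed filtrations, and for delayed, sampled and noisy observations of a Brownian common noise. An example shows that the subsequence cannot be avoided and that comb-shaped spikes can give a strictly stronger condition than intervals.

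## 1 Introduction

The subject of this paper is the minimization of

$$J(\alpha)=\mathbb E\Big[\int_0^T f(s,X_s,\mu_s,\alpha_s)\,ds+g(X_T,\mu_T)\Big]\tag{1.1}$$

over the set $\mathbb A$ of $\mathbb F$-progressive controls with values in a metric space $U$. The $\mathbb R^d$-valued state solves

$$dX_s=A(s,X_s,\mu_s,\alpha_s)\,ds+\sigma(s,X_s,\mu_s,\alpha_s)\,dW_s,\qquad X_0=x_0,\qquad \mu_s=\mathcal L(X_s\mid\mathcal G_s).\tag{1.2}$$

Here $W$ is an $m$-dimensional Brownian motion for the filtration $\mathbb F=(\mathcal F_s)$, $x_0\in L^2(\mathcal F_0)$, and $\mathbb G=(\mathcal G_s)$ is any fixed sub-filtration of $\mathbb F$. Our main result, Theorem 7.2, is a necessary optimality condition for this problem.

Without law dependence, such a condition is due to Peng [13], who treated controlled diffusion on a non-convex domain by means of a second adjoint process. For trivial $\mathbb G$ it was obtained by Buckdahn, Djehiche and Li [1] and by Buckdahn, Li and Ma [2]. Conditional means given a Markov chain are treated by Nguyen, Yin and Nguyen [12] and by Hao, Wen and Xiong [9]. In these settings, products of two copies of the first variation are negligible.

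The closest work is that of Spille and Stannat [15]. They take $W=(W^1,W^0)$ on a product space and let $W^0$ generate $\mathbb G$. The products of copies then survive, and the third adjoint process of [14] enters the maximum principle [15, Theorem 6.2]. Conditional problems with a convex control domain appear in [5]. Partially observed problems such as [3], where the control changes the law of the observation, form a different class and are not treated here.

The argument of [15] applies Itô's formula to two conditionally independent copies of the variational process. This needs one coupling of the copies that works at all times and keeps both driving noises Brownian. For a general $\mathbb G$ there is no such coupling. It is already missing when the common noise is seen with a delay or at finitely many times.

We therefore pass to the limit in the conditioning itself. The rescaled noise in a spike becomes a Gaussian vector $\Gamma$, and $\mathcal G_s$ is enlarged by noisy linear measurements of $\Gamma$. We call the result a *tangent model*. Under the regularity Assumption 2.1, we prove the following.

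- Every sub-filtration has a tangent model along a subsequence of spikes (Theorem 4.2). It gives the exact first variation of $J$, and hence a maximum principle (Theorem 7.2).
- For immersed filtrations no subsequence is needed, and the third adjoint solves a backward SDE. The theorem of [15] is a special case. For delayed, sampled and noisy observations we obtain an explicit forward formula (Theorem 7.3 and Remark 4.5).
- If $\mathcal F_{T-}=\mathcal F_T$, we characterize the filtrations for which two adjoint processes give the first variation for all data (Corollary 7.5).

Several ingredients have precedents. Conditionally Gaussian extensions come from the theory of stable convergence [11]. Closing a family of random variables under iterated conditional expectations is an idea of Hoover and Keisler [10]. Recording weak limits of quadratic quantities along a subsequence is in the spirit of Tartar's H-measures [16]. Forward representations of second-order adjoints are used in [7, 8]. The splitting of the second variation into a local part and a kernel is that of [14, 15].

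Section 2 fixes the assumptions, and Section 3 treats the variational equation. Tangent models are constructed in Section 4. Sections 5 and 6 contain the adjoint equations and the duality relations. The maximum principle is proved in Section 7 and tested on examples in Section 8. Appendix A solves the backward equations.

## 2 Preliminaries

Throughout, $\Omega$ is Polish, $\mathcal F$ is its completed Borel $\sigma$-algebra, and $\mathbb F$ satisfies the usual conditions. All $\sigma$-algebras are completed, and random variables and processes are taken in Borel versions. We write $\|\cdot\|_\nu$ for the $L^\nu$-norm, $\sigma^k$ for the columns of $\sigma$, and $\langle M,M'\rangle=\operatorname{tr}(M^\top M')$.

Measure derivatives are Lions derivatives [4]. As in [15], the first-order derivatives of $\varphi(x,\mu)$ are $\varphi_x$ and $\varphi_\mu(y)$. The second-order derivatives are $\varphi_{xx}$, $\varphi_{x\mu}(y)$, $\varphi_{y\mu}(y)$ and $\varphi_{\mu\mu}(y,\hat y)$, where the mixed derivative is required to exist in both orders. The rows of $\varphi_{x\mu}$ refer to $x$, and those of $\varphi_{\mu\mu}$ refer to $y$.

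**Assumption 2.1.** The maps $A,\sigma,f,g$ have these derivatives, and the maps and derivatives are jointly measurable. They may depend on $\omega$, progressively for $A,\sigma,f$ and $\mathcal F_T$-measurably for $g$. With constants uniform in time, $\omega$ and the control:

1. all second-order derivatives are bounded and Lipschitz in $(x,\mu,y,\hat y)$;
2. $A$, $\sigma$ and their first-order derivatives are bounded;
3. $f$, $g$ and their first-order derivatives are bounded at $x=y=0$, $\mu=\delta_0$.

This is implied by [15, Assumption 2.4] and also allows quadratic costs. Some of our results do not need $\mathbb G$ to increase. Put $\lambda=ds+\delta_T$.

**Definition 2.2.** A family of $\sigma$-algebras $\mathcal G_s\subset\mathcal F_s$ is an *information flow* if there is a progressive probability kernel $K_s(\omega,d\hat\omega)$ that is a regular conditional probability given $\mathcal G_s$ for $\lambda$-a.e. $s$.

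Every sub-filtration is an information flow. Indeed, one takes the càdlàg version of $\mathbb P(\cdot\mid\mathcal G_{s+})$, and separability of $L^2$ gives $\mathcal G_{s-}=\mathcal G_{s+}$ outside a countable set. Another example is $\mathcal G_s=\sigma(Z_s)$ for a progressive process $Z$ with values in a Polish space. Here one disintegrates $\lambda\otimes\mathbb P$ along $(s,Z_s)$. For every information flow, (1.2) is well posed by Picard iteration and the conditional Jensen inequality.

The measure $\bar{\mathbb P}_s=\mathbb P(d\omega)K_s(\omega,d\hat\omega)$ is symmetric with marginals $\mathbb P$, and $K_s(\hat\omega,\cdot)=K_s(\omega,\cdot)$ holds $\bar{\mathbb P}_s$-a.s. We write $\hat\xi=\xi(\hat\omega)$. The symbols $\hat{\mathbb E}_s$ and $\bar{\mathbb E}_s$ denote integration against $K_s(\omega,d\hat\omega)$ and $\bar{\mathbb P}_s$.

A *kernel* is a matrix function $k(\omega,\hat\omega)$. It acts by $k\xi=\hat{\mathbb E}_s[k\hat\xi]$, and Hölder's inequality gives

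$$\|k\xi\|_\nu\le\|k\|_\infty\|\xi\|_\nu,\qquad \|k\xi\|_2\le\|k\|_4\|\xi\|_4,\qquad \mathbb E|\langle\eta,k\xi\rangle|\le\|k\|_2\|\xi\|_4\|\eta\|_4.\tag{2.1}$$

An *operator* will be a pair $\mathsf L=(\mathsf L^\circ,\mathsf L^\sharp)$ of a random matrix and a kernel, acting by $\mathsf L\xi=\mathsf L^\circ\xi+\mathsf L^\sharp\xi$. Matrices and kernels are operators with one part equal to zero. The adjoint is $\mathsf L^*=(\mathsf L^{\circ\top},\mathsf L^\sharp(\hat\omega,\omega)^\top)$. Composition is given by $(\mathsf{LM})^\circ=\mathsf L^\circ\mathsf M^\circ$ and

$$(\mathsf{LM})^\sharp(\omega,\hat\omega)=\mathsf L^\circ(\omega)\mathsf M^\sharp(\omega,\hat\omega)+\mathsf L^\sharp(\omega,\hat\omega)\mathsf M^\circ(\hat\omega)+\int\mathsf L^\sharp(\omega,\omega')\mathsf M^\sharp(\omega',\hat\omega)K_s(\omega,d\omega').$$

Composition with an operator whose parts are bounded is a bounded map on square integrable pairs.

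Fix $\alpha\in\mathbb A$, not necessarily optimal, with state $X$, and put $\theta_s=(s,\omega,X_s,\mu_s,\alpha_s)$. Suppose $(X_s,\mu_s)$ is replaced by $(X_s+\xi,\mathcal L(X_s+\xi\mid\mathcal G_s))$ in $\varphi\in\{A,\sigma,f,g\}$. The linear term of the Taylor expansion is

$$D\varphi[\xi]=\varphi_x(\theta_s)\xi+\hat{\mathbb E}_s[\varphi_\mu(\theta_s)(\hat X_s)\hat\xi].$$

The remainder after order $j\in\{1,2\}$ is at most

$$C\big(|\xi|^{j+1}+\hat{\mathbb E}_s|\hat\xi|^{j+1}\big).\tag{2.2}$$

This is Taylor's formula along a segment, applied for fixed $\omega$ under $K_s(\omega,\cdot)$; compare [15, Lemma A.2].

## 3 The Variational Equation

A *sequence of shapes* consists of Borel sets $E_n\subset[0,\ell_n]$ with $\epsilon_n=|E_n|>0$ and $\ell_n\to0$. Fix $\beta\in\mathbb A$ and write

$$\delta\varphi_s=\varphi(s,X_s,\mu_s,\beta_s)-\varphi(s,X_s,\mu_s,\alpha_s).$$

For $t\le T-\ell_n$, let $\alpha^{t,n}$ equal $\beta$ on $t+E_n$ and $\alpha$ elsewhere. Put

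$$D_n(t)=\frac{J(\alpha^{t,n})-J(\alpha)}{\epsilon_n},\qquad \Gamma_n(t)=\frac1{\sqrt{\epsilon_n}}\int_{t+E_n}dW_s.$$

For larger $t$ both are set to zero.

Define the operators $\mathsf A_s=(A_x(\theta_s),A_\mu(\theta_s)(\hat X_s))$ and $\mathsf S^k_s=(\sigma^k_x(\theta_s),\sigma^k_\mu(\theta_s)(\hat X_s))$. The variational equation is

$$dY_s=\mathsf A_sY_s\,ds+\sum_k\mathsf S_s^kY_s\,dW^k_s\quad(s\ge r),\qquad Y_r=\xi,\tag{3.1}$$

with $Y_s=0$ for $s<r$. By (2.1), for $\xi\in L^\nu(\mathcal F_r)$ and $2\le\nu<\infty$ it has a unique solution, and $\|\sup_s|Y_s|\|_\nu\le C_\nu\|\xi\|_\nu$. Let $Y^n(t)$ be the solution for $r=t+\ell_n$ and $\xi=\delta\sigma_t\Gamma_n(t)$.

**Lemma 3.1.** *Let $\Delta$ be the difference of the states for $\alpha^{t,n}$ and $\alpha$. Then $\Delta=0$ on $[0,t]$, $\|\sup_s|\Delta_s|\|_\nu\le C_\nu\sqrt{\epsilon_n}$ for $2\le\nu<\infty$, and*

$$\sup_{s\ge t+\ell_n}\|\epsilon_n^{-1/2}\Delta_s-Y^n_s(t)\|_4\le C\big(\sqrt{\ell_n}+\eta_n(t)\big),\qquad\text{where }\int_0^{T-\ell_n}\eta_n^2\,dt\to0.$$

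*Proof.* The moment bound follows from the Burkholder–Davis–Gundy (BDG) and Gronwall inequalities, since $\delta A$ and $\delta\sigma$ are bounded. Put $E=t+E_n$. By (2.2),

$$d\Delta=(\mathsf A\Delta+1_E\delta A+R^0)\,ds+\sum_k(\mathsf S^k\Delta+1_E\delta\sigma^k+R^k)\,dW^k,$$

with $\|R^k_s\|_4\le C(\epsilon_n+\sqrt{\epsilon_n}\,1_E(s))$ for $0\le k\le m$. Define

$$\eta_n(t)^2=\epsilon_n^{-1}\int_{E_n}\|\delta\sigma_{t+v}-\delta\sigma_t\|_4^2\,dv.$$

As $\epsilon_n\le\ell_n$, BDG on $[t,t+\ell_n]$ gives the estimate at $s=t+\ell_n$. Gronwall's inequality propagates it to later times. Continuity of translations in $L^2(0,T;L^4)$ gives $\int\eta_n^2\,dt\to0$. ∎

## 4 The Tangent Model

We make the spike time random. Let $\Omega'=[0,T]\times\Omega$ carry $T^{-1}dt\otimes\mathbb P$, with full $\sigma$-algebra $\mathcal F'$ and first coordinate $\tau$. Put

$$\mathcal F'_s=\sigma(\tau)\vee\mathcal F_s,\qquad\mathcal G'_s=\sigma(\tau)\vee\mathcal G_s,\qquad e'_s=\mathbb E[\,\cdot\mid\mathcal G'_s].$$

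We regard $\Gamma_n=\Gamma_n(\tau)$ and $Y^n=Y^n(\tau)$ as defined on $\Omega'$. Then

$$\Gamma_n\Gamma_n^\top\to I\quad\text{weakly in }L^2(\Omega').\tag{4.1}$$

Indeed, for $t<T$, $a\in L^2(\Omega)$ and large $n$,

$$\big|\mathbb E[a(\Gamma_n(t)\Gamma_n(t)^\top-I)]\big|\le C\big\|\mathbb E[a\mid\mathcal F_{t+\ell_n}]-\mathbb E[a\mid\mathcal F_t]\big\|_2\to0.$$

**Definition 4.1.** A *tangent model* of $\mathbb G$ along $(E_n)$ consists of

- a Polish extension $\Omega^\star$ of $\Omega'$, with a filtration $\mathbb F^\star\supset\mathbb F'$ that satisfies the usual conditions and in which $W$ is a Brownian motion;
- a standard normal vector $\Gamma$, independent of $\mathcal F'$, such that $\Gamma1_{\{\tau\le s\}}$ is $\mathcal F^\star_s$-measurable;
- an information flow $\mathcal G^\star_s\supset\mathcal G'_s$, whose conditional expectations we denote by $e^\star_s$.

We require a linear space of pairs $((\xi_n),\xi)$, written $\xi_n\rightsquigarrow\xi$. For every $\nu<\infty$, the sequence $(\xi_n)$ is bounded in $L^\nu(\Omega')$ and $\xi\in L^\nu(\Omega^\star)$. Reading the relation componentwise for vectors, we ask:

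- **(T1)** $\Gamma_n\rightsquigarrow\Gamma$.
- **(T2)** If $\xi_n\rightsquigarrow\xi$, then $\|\xi_n\|_2\to\|\xi\|_2$, and $a\xi_n\rightsquigarrow a\xi$ for all $a\in L^\infty(\Omega')$.
- **(T3)** For $\lambda$-a.e. $s$, we have $e_s^\star=e_s'$ on $L^1(\Omega')$, and $\xi_n\rightsquigarrow\xi$ implies $e'_s\xi_n\rightsquigarrow e^\star_s\xi$.

We always close this space, among pairs with the stated moment bounds, in the seminorm $\limsup_n\|\xi_n\|_2+\|\xi\|_2$. This preserves (T1)–(T3). By truncation, (T2) then holds for all $a$ with finite moments of every order. By polarization, $\xi_n\rightsquigarrow\xi$ and $\zeta_n\rightsquigarrow\zeta$ imply $\mathbb E[\xi_n\zeta_n]\to\mathbb E[\xi\zeta]$. The definition involves neither the coefficients nor the controls.

**Theorem 4.2.** *Let $\mathbb G$ be any sub-filtration of $\mathbb F$. Every sequence of shapes has a subsequence along which a tangent model exists. In this model, $\mathcal G_s^\star$ is generated by $\mathcal G'_s$ and countably many variables that are jointly Gaussian with $\Gamma$ conditionally on $\mathcal F'$.*

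*Proof. Step 1: the extension.* Let $\mathbb D=(\mathbb Q\cap[0,T])\cup\{T\}$. Choose a countable set $\mathcal A$ of bounded functions that is dense in $L^4(\Omega')$ and contains $1_{\{\tau<r\}}$ for $r\in\mathbb D$. Let $\mathcal V$ be the smallest rational vector space of sequences $v=(v_n)$ that contains each $(\Gamma_n^k)_n$ and is stable under multiplication by $\mathcal A$ and under $e'_s$, $s\in\mathbb D$. It is countable, and its elements are bounded in every $L^\nu$, $\nu<\infty$.

A diagonal argument gives a subsequence along which

$$v_nw_n\to c(v,w)\quad\text{weakly in }L^2(\Omega')\qquad\text{for all }v,w\in\mathcal V.$$

Each $c(v,w)$ has all moments. Almost surely, $c$ is symmetric, bilinear and positive semidefinite, because weak limits of squares are nonnegative. Moreover $c(av,w)=a\,c(v,w)$ for $a\in\mathcal A$.

On $\Omega^\star=\Omega'\times\mathbb R^{\mathcal V}$, let the coordinates $(\gamma_v)$ be centered Gaussian with covariance $c$, conditionally on $\mathcal F'$. Then $v\mapsto\gamma_v$ is linear and $\gamma_{av}=a\gamma_v$, since the relevant differences have conditional variance zero. Let $\Gamma^k$ be the coordinate of $(\Gamma^k_n)_n$. By (4.1), $\Gamma$ is standard normal and independent of $\mathcal F'$.

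Define $\rightsquigarrow$ as the closure of the pairs $(v,\gamma_v)$. Then (T1) holds. The convergence of norms follows from $\mathbb E[v_n^2]\to\mathbb E[c(v,v)]=\mathbb E[\gamma_v^2]$. The closure is stable under $\mathcal A$, and by $L^4$-approximation under all bounded multipliers. This proves (T2).

*Step 2: the filtrations.* Let $\mathcal V_s^F$ consist of those $v$ for which $v_n$ is $\mathcal F'_s$-measurable for all large $n$. Define $\mathcal V_s^G$ in the same way with $\mathcal G'_s$. Put

$$\mathcal F^\star_s=\mathcal F'_s\vee\sigma(\gamma_v:v\in\mathcal V^F_s),\qquad\mathcal G^\star_s=\mathcal G'_s\vee\sigma(\gamma_v:v\in\mathcal V^G_s).$$

On $\mathcal V_s^F$ the covariance $c$ is $\mathcal F_s'$-measurable. Hence $\mathbb E[Z\mid\mathcal F']$ is $\mathcal F'_s$-measurable for every bounded $\mathcal F_s^\star$-measurable $Z$. So $W$ is a Brownian motion for $\mathbb F^\star$, and also for its usual augmentation, which we use from now on.

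For rational $r<s$ we have $(1_{\{\tau<r\}}\Gamma^k_n)_n\in\mathcal V^F_s$. This gives the measurability of $\Gamma1_{\{\tau\le s\}}$. In the same way as above, $\mathbb E[Z\mid\mathcal F']$ is $\mathcal G'_s$-measurable for bounded $\mathcal G^\star_s$-measurable $Z$. Therefore $e_s^\star=e_s'$ on $L^1(\Omega')$.

*Step 3: conditioning at $s\in\mathbb D$.* Let $v\in\mathcal V$ and $w=e_s'v\in\mathcal V_s^G$. We claim that $e^\star_s\gamma_v=\gamma_w$. Take $u^1,\dots,u^j\in\mathcal V_s^G$, $\psi\in C_b^1(\mathbb R^j)$ and a bounded $\mathcal G'_s$-measurable $b$. Gaussian integration by parts, conditionally on $\mathcal F'$, gives

$$\mathbb E\big[(\gamma_v-\gamma_w)\,b\,\psi(\gamma_{u^1},\dots,\gamma_{u^j})\big]=\sum_i\mathbb E[c(v-w,u^i)\,b_i],$$

where $b_i=b\,\mathbb E[\partial_i\psi(\gamma_{u^1},\dots,\gamma_{u^j})\mid\mathcal F']$. By Step 2, $b_i$ is bounded and $\mathcal G'_s$-measurable. Thus

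$$\mathbb E[c(v-w,u^i)b_i]=\lim_n\mathbb E[(v_n-e'_sv_n)\,u^i_n\,b_i]=0.$$

The claim follows by the monotone class theorem. Since conditional expectations are contractions, (T3) at time $s$ extends to the closure.

*Step 4: other times.* Let $\xi_n\rightsquigarrow\xi$ and $r<s<r'$ with $r,r'\in\mathbb D$. By monotonicity and Step 3,

$$\limsup_n\|(e'_s-e'_r)\xi_n\|_2\le\lim_n\|(e'_{r'}-e'_r)\xi_n\|_2=\|(e^\star_{r'}-e^\star_r)\xi\|_2.$$

The right side also bounds $\|(e^\star_s-e^\star_r)\xi\|_2$. It tends to zero as $r\uparrow s$ and $r'\downarrow s$ whenever $\mathcal G^\star_{s-}=\mathcal G^\star_{s+}$. This excludes only countably many $s$. Closedness gives (T3). ∎

In a tangent model, we let a kernel $k(\omega,\hat\omega)$ act through the conditional probabilities of $\mathcal G_s^\star$. By (T3), the pair $(\omega,\hat\omega)$ still has law $\bar{\mathbb P}_s$, so (2.1) remains valid. The *tangent variational process* $Y^\beta$ is the unique solution on $\Omega^\star$ of

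$$Y_s=\delta\sigma_\tau\Gamma1_{\{\tau\le s\}}+\int_0^s\mathsf A_vY_v\,dv+\sum_k\int_0^s\mathsf S^k_vY_v\,dW_v^k.\tag{4.2}$$

**Lemma 4.3.** *In any tangent model, $Y^n_s\rightsquigarrow Y^\beta_s$ for every $s$. For $\lambda$-a.e. $s$, every $k\in L^2(\bar{\mathbb P}_s)$ and every bounded Borel $\psi$,*

$$\mathbb E[\psi(\tau)\langle Y^n_s,kY^n_s\rangle]\to\mathbb E[\psi(\tau)\langle Y^\beta_s,kY^\beta_s\rangle].\tag{4.3}$$

*Proof. Kernels.* Let (T3) hold at $s$, and let $\xi_n\rightsquigarrow\xi$. If $k=a(\omega)b(\hat\omega)$ with bounded $a,b$, then $k\xi_n=a\,e_s'(b\xi_n)\rightsquigarrow k\xi$. Sums of such products are dense in $L^4(\bar{\mathbb P}_s)$. By (2.1) and closedness, $k\xi_n\rightsquigarrow k\xi$ for every bounded $k$.

*Integrals.* Let $h^n$ and $h$ be progressive, with all moments bounded uniformly in $n$ and time, and with $h_v^n\rightsquigarrow h_v$ for a.e. $v$. Extend them by zero to negative times. Following Doob [6], use the shifted grids $\pi_j(v)=z+2^{-j}\lfloor2^j(v-z)\rfloor$. By continuity of translations, the quantity

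$$\varrho_j=\int_0^T\|h_v-h_{\pi_j(v)}\|_2^2\,dv$$

tends to zero on average over $z\in[0,1]$. We may therefore fix $z$ such that $\varrho_j\to0$ along a subsequence and $h^n_v\rightsquigarrow h_v$ at all grid points.

The integrals of the step processes are finite sums, so (T2) gives $\int_0^sh^n_{\pi_j(v)}\,dW^k_v\rightsquigarrow\int_0^sh_{\pi_j(v)}\,dW^k_v$. By (T2) and dominated convergence,

$$\lim_n\int_0^T\|h^n_v-h^n_{\pi_j(v)}\|_2^2\,dv=\varrho_j.$$

The Itô isometry and closedness now give $\int_0^sh^n\,dW^k\rightsquigarrow\int_0^sh\,dW^k$ for every $s$. The required moment bounds come from BDG. Time integrals are treated in the same way.

*Conclusion.* The process $Y^n$ solves (4.2) on $\Omega'$ with forcing term $\delta\sigma_\tau\Gamma_n1_{\{\tau+\ell_n\le s\}}$. By (T1), (T2) and closedness, this term is related by $\rightsquigarrow$ to $\delta\sigma_\tau\Gamma1_{\{\tau\le s\}}$. The two preceding steps carry the relation to every Picard iterate. The iterates converge in $\sup_s\|\cdot\|_2$ uniformly in $n$, so $Y^n_s\rightsquigarrow Y^\beta_s$.

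Polarization gives (4.3) for bounded $k$. The last bound in (2.1) extends it to $k\in L^2$. ∎

### 4.1 The Overlap and Explicit Tangent Models

The *overlap* at time $s$ is the weak limit $\Theta_s$ of $\Gamma_n(t)\hat\Gamma_n(t)^\top$ in $L^2(dt\otimes\bar{\mathbb P}_s)$, if it exists. In that case, for bounded $\mathbb R^m$-valued $a$ on $\Omega'$,

$$\|e_s'(a\cdot\Gamma_n)\|_2^2\to\frac1T\int_0^T\bar{\mathbb E}_s[a^\top\Theta_s\hat a]\,dt.\tag{4.4}$$

**Proposition 4.4.** *Let $\mathbb G$ be an information flow. Suppose that for $\lambda$-a.e. $s$ its overlap is a deterministic orthogonal projection $\Pi(s,t)$, Borel in $(s,t)$. Then $\Omega^\star=\Omega'\times\mathbb R^m$ with $\mathcal G^\star_s=\mathcal G'_s\vee\sigma(\Pi(s,\tau)\Gamma)$ is a tangent model.*

*Proof.* Let $\Gamma$ be the last coordinate, and let $\mathbb F^\star$ be the augmentation of $\mathcal F_s'\vee\sigma(\Gamma)$. A conditional copy given $\mathcal G^\star_s$ is obtained by resampling $\omega$ with $K_s$ and, independently, resampling $(I-\Pi)\Gamma$. For bounded $a$, declare $\xi_n\rightsquigarrow a\cdot\Gamma$ when $\|\xi_n-a\cdot\Gamma_n\|_2\to0$. Then (T1) is clear, and (T2) follows from (4.1).

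Put $\bar a=\Pi e'_sa$, so that $e_s^\star(a\cdot\Gamma)=\bar a\cdot\Gamma$. The limit in (4.4) equals $\|\bar a\|_2^2$. Applied to $a-\bar a$, this gives $e'_s((a-\bar a)\cdot\Gamma_n)\to0$. Applied to $\bar a$, together with (4.1), it gives

$$\|\bar a\cdot\Gamma_n-e_s'(\bar a\cdot\Gamma_n)\|_2^2=\|\bar a\cdot\Gamma_n\|_2^2-\|e'_s(\bar a\cdot\Gamma_n)\|_2^2\to0.$$

Hence $e_s'(a\cdot\Gamma_n)\rightsquigarrow\bar a\cdot\Gamma$, which is (T3). ∎

**Remark 4.5.** Suppose $\mathcal G_s$ is generated by the Wiener integrals of a closed subspace of $L^2(0,s;\mathbb R^m)$, with orthogonal projection $\pi_s$. Under $\bar{\mathbb P}_s$ the pair $(W,\hat W)$ is Gaussian. The functions $h_n^k=\epsilon_n^{-1/2}1_{t+E_n}\mathrm e_k$ tend weakly to zero. So $\Gamma^k_n\hat\Gamma^l_n-\langle\pi_sh_n^k,h_n^l\rangle$, an element of the second Wiener chaos, also tends weakly to zero. The overlap is therefore $\lim_n(\langle\pi_sh^k_n,h^l_n\rangle)_{k,l}$ whenever this limit exists for a.e. $t$.

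Let $W=(W^1,W^0)$, and let $\Pi^0$ project onto the $W^0$-coordinates. Finite-dimensional subspaces contribute nothing to the limit, so for every sequence of shapes we obtain:

| Observation | Generators of $\mathcal G_s$ | $\Pi(s,t)$ |
|---|---|---|
| delayed | $W^0_r$, $r\le(s-h)^+$ | $\Pi^01_{\{t<s-h\}}$ |
| moving window | $W^0_r$, $(s-h)^+\le r\le s$ | $\Pi^01_{\{s-h<t<s\}}$ |
| sampled on a finite grid | $W^0_{t_i}$, $t_i\le s$ | $0$ |
| current value | $W^0_s$ | $0$ |
| noisy | $Z_r=W^0_r+\int_0^rb_v\,dv$, $r\le s$ | $\Pi^01_{\{t<s\}}$ |

In the last row, $b$ is any fixed bounded progressive process. To verify that row, choose an equivalent measure under which $(W^1,Z)$ is a Brownian motion. Its rescaled increments differ from $\Gamma_n$ by $O(\sqrt{\epsilon_n})$. By Bayes' formula the two versions of $\bar{\mathbb P}_s$ are equivalent. The sequence $\Gamma_n\hat\Gamma_n^\top$ is bounded in $L^2$ under both, so its weak limits agree.

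## 5 The Adjoint Equations

All backward equations below have unique square integrable solutions by Lemma A.1. The first adjoint equation is

$$\begin{aligned}-dp_s&=\Big(\mathsf A_s^*p_s+\sum_k\mathsf S_s^{k*}q^k_s+f_x(\theta_s)+\hat{\mathbb E}_s[f_\mu(\hat\theta_s)(X_s)]\Big)ds-dM_s,\\ p_T&=g_x(\theta_T)+\hat{\mathbb E}_T[g_\mu(\hat\theta_T)(X_T)].\end{aligned}\tag{5.1}$$

Here gradients are read as columns, $M$ is a martingale, and $q^k=d\langle M,W^k\rangle/ds$. The Hamiltonian is $H=\langle p_s,A\rangle+\sum_k\langle q^k_s,\sigma^k\rangle+f$. Define the operator $\mathsf H_s$ by

$$\begin{aligned}\mathsf H_s^\circ&=H_{xx}(\theta_s)+\hat{\mathbb E}_s[H_{y\mu}(\hat\theta_s)(X_s)],\\ \mathsf H_s^\sharp&=H_{x\mu}(\theta_s)(\hat X_s)+H_{x\mu}(\hat\theta_s)(X_s)^\top+\int H_{\mu\mu}(\theta_s(\omega'))(X_s,\hat X_s)\,K_s(\omega,d\omega').\end{aligned}$$

Define $\mathsf G$ in the same way from $g$ at time $T$. Conditional copies are exchangeable, so the second-order Taylor terms of $H$ and $g$ have expectations $\frac12\mathbb E\langle\xi,\mathsf H_s\xi\rangle$ and $\frac12\mathbb E\langle\xi,\mathsf G\xi\rangle$.

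For matrix processes $P$ and $Q^k$, put

$$\mathsf F=\mathsf H+\mathsf A^*P+P\mathsf A+\sum_k\big(\mathsf S^{k*}P\mathsf S^k+\mathsf S^{k*}Q^k+Q^k\mathsf S^k\big).$$

The second adjoint equation keeps only the matrix parts and has Peng's classical form:

$$-dP_s=\mathsf F_s^\circ\,ds-dM'_s,\qquad P_T=\mathsf G^\circ,\qquad Q^k=d\langle M',W^k\rangle/ds.\tag{5.2}$$

The kernel parts satisfy $\int_0^T\|\mathsf F^\sharp_s\|_2^2\,ds+\|\mathsf G^\sharp\|_2^2<\infty$. We collect them in

$$\mathcal N(Y)=\int_0^T\langle Y_s,\mathsf F_s^\sharp Y_s\rangle\,ds+\langle Y_T,\mathsf G^\sharp Y_T\rangle.$$

Given a tangent model, we define the *third adjoint term* by

$$\mathfrak N^\beta_t=\mathbb E[\mathcal N(Y^\beta)\mid\tau=t].\tag{5.3}$$

It is quadratic in $\delta\sigma$.

### 5.1 The Third Adjoint Equation for Immersed Filtrations

A sub-filtration is *immersed* if $\mathbb E[a\mid\mathcal G_T]=\mathbb E[a\mid\mathcal G_s]$ for all $s$ and all bounded $\mathcal F_s$-measurable $a$. Then $\bar{\mathbb P}:=\bar{\mathbb P}_T$ agrees with $\bar{\mathbb P}_s$ on $\mathcal F_s\otimes\mathcal F_s$. For kernels measurable with respect to this $\sigma$-algebra, $K_T$ may replace $K_s$ in Section 2, as one checks on product functions.

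Let $\bar{\mathbb F}$ be the usual augmentation of $(\mathcal F_s\otimes\mathcal F_s)$. For an $\mathbb F$-martingale $L$, times $s\le r$ and bounded $\mathcal F_s$-measurable $a,b$,

$$\bar{\mathbb E}[(L_r-L_s)a\hat b]=\mathbb E\big[(L_r-L_s)\,a\,\mathbb E[b\mid\mathcal G_s]\big]=0.$$

So $W$ and $\hat W$ are each $\bar{\mathbb F}$-Brownian motions. By the Kunita–Watanabe inequality, $d\langle W^k,\hat W^l\rangle_s=\vartheta_s^{kl}\,ds$ with $|\vartheta^{kl}|\le1$. The third adjoint process is the kernel $\mathfrak P$ that solves

$$-d\mathfrak P=\Big(\mathsf F^\sharp+\mathsf A^*\mathfrak P+\mathfrak P\mathsf A+\sum_{k,l}\mathsf S^{k*}(\vartheta^{kl}\mathfrak P)\mathsf S^l+\sum_k(\mathsf S^{k*}\mathfrak Q^k+\mathfrak R^k\mathsf S^k)\Big)ds-d\mathfrak M,\qquad\mathfrak P_T=\mathsf G^\sharp.\tag{5.4}$$

Here $\vartheta^{kl}\mathfrak P$ is a pointwise product, $\mathfrak Q^k=d\langle\mathfrak M,W^k\rangle/ds$ and $\mathfrak R^k=d\langle\mathfrak M,\hat W^k\rangle/ds$.

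## 6 The Duality Relations

**Lemma 6.1.** *Let $Y$ solve (3.1), where $\xi$ has all moments. For every information flow,*

$$\mathbb E\Big[\int_r^T\langle Y_s,\mathsf H_sY_s\rangle\,ds+\langle Y_T,\mathsf GY_T\rangle\Big]=\mathbb E\langle\xi,P_r\xi\rangle+\mathbb E\,\mathcal N(Y).\tag{6.1}$$

*For an immersed filtration, in addition,*

$$\mathbb E\,\mathcal N(Y)=\bar{\mathbb E}\langle\mathfrak P_r,\xi\hat\xi^\top\rangle.\tag{6.2}$$

*Proof.* The adjoint processes are square integrable and $\sup_s|Y_s|$ has all moments, so the local martingales below are martingales. Itô's formula and the definition of $\mathsf F$ give

$$\mathbb E\langle Y_T,\mathsf G^\circ Y_T\rangle-\mathbb E\langle\xi,P_r\xi\rangle=\mathbb E\int_r^T\langle Y,(\mathsf F-\mathsf H-\mathsf F^\circ)Y\rangle\,ds.$$

This is (6.1).

For (6.2), apply Itô's formula to $Y^\top\mathfrak P\hat Y$ under $\bar{\mathbb P}$. Apart from the contribution of the driver of (5.4), the drift is

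$$(\mathsf AY)^\top\mathfrak P\hat Y+Y^\top\mathfrak P\widehat{\mathsf AY}+\sum_{k,l}\vartheta^{kl}(\mathsf S^kY)^\top\mathfrak P\widehat{\mathsf S^lY}+\sum_k\big((\mathsf S^kY)^\top\mathfrak Q^k\hat Y+Y^\top\mathfrak R^k\widehat{\mathsf S^kY}\big).$$

Since $\bar{\mathbb E}[\eta^\top k\hat\zeta]=\mathbb E\langle\eta,k\zeta\rangle$, these terms cancel in expectation all terms of the driver except $\mathsf F^\sharp$. ∎

## 7 The Expansion of the Cost Functional and the Maximum Principle

Write

$$\mathcal H_t^\beta=\delta H_t+\tfrac12\langle P_t,\delta\sigma_t\delta\sigma_t^\top\rangle.$$

**Proposition 7.1.** *Under Assumption 2.1, for every information flow, every sequence of shapes and all $\alpha,\beta\in\mathbb A$,*

$$D_n(t)-\mathbb E\,\mathcal H_t^\beta-\tfrac12\mathbb E\,\mathcal N(Y^n(t))\to0\quad\text{in }L^1(0,T).$$

*Proof.* The interval $(T-\ell_n,T]$ is negligible, so let $t\le T-\ell_n$. Take $\Delta$ from Lemma 3.1 and put $E=t+E_n$. A superscript $n$ denotes evaluation at the perturbed state, law and control, with $p$ and $q$ unchanged. Itô's formula for $\langle p,\Delta\rangle$ gives the identity

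$$\epsilon_nD_n(t)=\mathbb E\int_0^T\big(H^n_s-H_s-DH_s[\Delta_s]\big)ds+\mathbb E\big[g^n-g-Dg[\Delta_T]\big].$$

Let $\kappa_s=1+\|p_s\|_2+\|q_s\|_2$, so that $\kappa\in L^2(0,T)$. Split $H^n_s$ into its value at the control $\alpha_s$ and the increment caused by the change of control. The increment vanishes off $E$. On $E$ it differs from $\delta H_s$ by at most $C\kappa_s\sqrt{\epsilon_n}$ in $L^1(\Omega)$. Here we use the linear growth of the first derivatives of $f$ and the bound $\sup_s\|X_s\|_2<\infty$.

Expand the remaining terms to second order. By (2.2), the remainder of $H$ has expectation at most $C\kappa_s\|\Delta_s\|_6^3$, and that of $g$ at most $C\|\Delta_T\|_3^3$. Therefore

$$D_n(t)=\frac1{\epsilon_n}\int_E\mathbb E\,\delta H_s\,ds+\frac1{2\epsilon_n}\mathbb E\Big[\int_t^T\langle\Delta_s,\mathsf H_s\Delta_s\rangle ds+\langle\Delta_T,\mathsf G\Delta_T\rangle\Big]+O\big(\sqrt{\epsilon_n}+\|\kappa\|_{L^2(E)}\big).$$

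The error tends to zero uniformly in $t$. The first term tends to $\mathbb E\,\delta H_t$ in $L^1(0,T)$, by continuity of translations.

In the second term, use $|\mathbb E\langle\xi,\mathsf H_s\zeta\rangle|\le C\kappa_s\|\xi\|_4\|\zeta\|_4$. The interval $[t,t+\ell_n]$ contributes $O(\sqrt{\ell_n})$. By Lemma 3.1, on the remaining interval and at $T$ we may replace $\epsilon_n^{-1/2}\Delta$ by $Y^n(t)$, with error $O(\sqrt{\ell_n}+\eta_n(t))$. Now apply (6.1) with $\xi=\delta\sigma_t\Gamma_n(t)$. Since $\Gamma_n(t)$ is independent of $\mathcal F_t$,

$$\mathbb E\langle\xi,P_{t+\ell_n}\xi\rangle=\mathbb E\langle P_t,\delta\sigma_t\delta\sigma_t^\top\rangle+O(\|P_{t+\ell_n}-P_t\|_2).$$

The last error is bounded, and it tends to zero by right continuity of $P$. ∎

**Theorem 7.2 (Peng's maximum principle for an arbitrary sub-filtration).** *Let $\mathbb G$ be any sub-filtration of $\mathbb F$. Every sequence of shapes has a subsequence, independent of the data and the controls, that admits a tangent model. Along any sequence that admits one, for all data satisfying Assumption 2.1 and all $\alpha,\beta\in\mathbb A$,*

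$$\frac{J(\alpha^{t,n})-J(\alpha)}{|E_n|}\to\mathbb E\,\mathcal H_t^\beta+\tfrac12\mathfrak N^\beta_t\quad\text{weakly in }L^1(0,T).\tag{7.1}$$

*If $\alpha$ is optimal, then for every tangent model and every $\beta\in\mathbb A$,*

$$0\le\mathbb E\Big[\delta H_t+\tfrac12\langle P_t,\delta\sigma_t\delta\sigma_t^\top\rangle\Big]+\tfrac12\mathfrak N_t^\beta\qquad\text{for a.e. }t\in[0,T].\tag{7.2}$$

*Both conclusions also hold for any information flow that has a tangent model.*

*Proof.* Existence is Theorem 4.2. Let $\psi$ be bounded and Borel. The left side of (4.3) with $k=\mathsf F_s^\sharp$ is bounded by $C\|\mathsf F^\sharp_s\|_2$. Lemma 4.3 and dominated convergence thus give

$$\int_0^T\psi(t)\,\mathbb E\,\mathcal N(Y^n(t))\,dt\to T\,\mathbb E[\psi(\tau)\mathcal N(Y^\beta)]=\int_0^T\psi(t)\,\mathfrak N^\beta_t\,dt.$$

Together with Proposition 7.1, this is (7.1). If $\alpha$ is optimal, then $D_n\ge0$, and weak limits preserve this inequality. ∎

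By (7.1), all tangent models along a given sequence yield the same $\mathfrak N^\beta$. We now compute this term in two classes.

**Theorem 7.3.** *Let Assumption 2.1 hold and let $\beta\in\mathbb A$.*

*(i) Suppose $\mathbb G$ is an immersed filtration. Then (7.1) holds in the norm of $L^1(0,T)$ along every sequence of shapes, with $\mathfrak N_t^\beta=\bar{\mathbb E}\langle\mathfrak P_t,\delta\sigma_t\vartheta_t\,\delta\hat\sigma_t^\top\rangle$. If $\alpha$ is optimal, then for a.e. $t$, almost surely,*

$$0\le\bar{\mathbb E}\Big[\delta H_t+\tfrac12\langle P_t,\delta\sigma_t\delta\sigma_t^\top\rangle+\tfrac12\langle\mathfrak P_t,\delta\sigma_t\vartheta_t\,\delta\hat\sigma_t^\top\rangle\,\Big|\,\mathcal G_t\Big].\tag{7.3}$$

*(ii) Suppose $\mathbb G$ is as in Proposition 4.4. For fixed $t$, let the $d\times m$ matrix process $\mathcal Y$ solve $\mathcal Y_t=\delta\sigma_t$ and*

$$d\mathcal Y_s=\big(\mathsf A_s^\circ\mathcal Y_s+(\mathsf A^\sharp_s\mathcal Y_s)\Pi(s,t)\big)ds+\sum_k\big(\mathsf S_s^{k\circ}\mathcal Y_s+(\mathsf S_s^{k\sharp}\mathcal Y_s)\Pi(s,t)\big)dW^k_s.$$

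*Then the conclusions of Theorem 7.2 hold with*

$$\mathfrak N_t^\beta=\mathbb E\Big[\int_t^T\langle\mathcal Y_s,(\mathsf F^\sharp_s\mathcal Y_s)\Pi(s,t)\rangle\,ds+\langle\mathcal Y_T,(\mathsf G^\sharp\mathcal Y_T)\Pi(T,t)\rangle\Big].\tag{7.4}$$

*Proof.* (i) By (6.2),

$$\mathbb E\,\mathcal N(Y^n(t))=\bar{\mathbb E}\big\langle\mathfrak P_{t+\ell_n},\delta\sigma_t\Gamma_n(t)\hat\Gamma_n(t)^\top\delta\hat\sigma_t^\top\big\rangle.$$

By right continuity, replacing $\mathfrak P_{t+\ell_n}$ by $\mathfrak P_t$ causes an error that vanishes in $L^1(0,T)$. Conditioning on $\bar{\mathcal F}_t$ then lets us replace $\Gamma_n\hat\Gamma_n^\top$ by $\epsilon_n^{-1}\int_{t+E_n}\vartheta_s\,ds$. This average converges to $\vartheta_t$ in $L^2(dt\otimes\bar{\mathbb P})$, and Proposition 7.1 gives the first claim.

For rational $r$, let $F$ run through a countable dense family of events in $\mathcal G_r$. Apply the first claim to the control that equals $\beta$ on $(r,T]\times F$ and $\alpha$ elsewhere. Since $1_F=\hat1_F$ holds $\bar{\mathbb P}$-a.s., we obtain (7.3) conditioned on $\mathcal G_{t-}$. Finally, $\mathcal G_{t-}=\mathcal G_t$ for a.e. $t$.

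(ii) In the model of Proposition 4.4, a kernel acts by $k(\mathcal Y_s\Gamma)=(k\mathcal Y_s)\Pi(s,\tau)\Gamma$. Hence $1_{\{\tau\le s\}}\mathcal Y_s\Gamma$, with $t=\tau$, solves (4.2). Integrating out $\Gamma$ in (5.3) gives (7.4). ∎

**Remark 7.4 (Relation with the common noise case).** Realize the setting of [15] on its canonical space, with $\sigma=(B,C)$ and $W=(W^1,W^0)$. Then $\vartheta=\Pi^0$, equation (5.4) is the third adjoint equation of [15], and $\delta\sigma\,\vartheta\,\delta\hat\sigma^\top=\delta C\,\delta\hat C^\top$. For $\beta\equiv u$, inequality (7.3) is [15, Theorem 6.2]. In that setting, the extension to adapted $\beta$ can also be extracted from [15, Proposition 6.1].

Other immersed filtrations give other weights. If $\mathcal G_T$ is independent of $W$, then $\vartheta=0$. If $m=1$ and $|W|$ generates $\mathbb G$, Tanaka's formula gives the random weight $\vartheta=\operatorname{sgn}(W\hat W)$.

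**Corollary 7.5.** *For a sub-filtration $\mathbb G$ and a sequence of shapes, consider the following statements.*

*(a) The overlap at time $T$ exists and is zero.*

*(b) For all data satisfying Assumption 2.1 and all $\alpha,\beta$, we have $D_n\to\mathbb E\,\mathcal H^\beta$ weakly in $L^1(0,T)$.*

*Then (a) implies (b). The converse holds if $\mathcal F_{T-}=\mathcal F_T$.*

*Proof.* By (4.4), the Cauchy–Schwarz inequality and density of sums of product functions, (a) is equivalent to

$$\|e'_T(a\Gamma^k_n)\|_2\to0\qquad\text{for all }k\text{ and all }a\in L^\infty(\Omega').\tag{7.5}$$

By the tower property, (7.5) persists with $e_s'$ in place of $e_T'$. So all overlaps vanish, and Theorem 7.3(ii) with $\Pi=0$ gives (b).

Conversely, take $d=2$, $U=[-1,1]^2$, $x_0=0$, $f=0$ and

$$dX^1=\alpha^1\,dW^k,\qquad dX^2=\alpha^2\sin(X^1)\,ds,\qquad g(\mu)=\tfrac12\Big(\int x_2\,d\mu\Big)^2.$$

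Let $r<T$, and let $b$ be $\mathcal F_r$-measurable with $|b|\le1$. Choose $\alpha=(0,b1_{(r,T]})$ and $\beta=(1,\alpha^2)$. Then $X$, $p$, $P$ and $\mathcal H^\beta$ vanish, while

$$\mathbb E\,\mathcal N(Y^n(t))=\big(T-\max(r,t+\ell_n)\big)^2\,\big\|\mathbb E[b\Gamma^k_n(t)\mid\mathcal G_T]\big\|_2^2.$$

By (b) and Proposition 7.1, the integral of this function tends to zero. The last norm is bounded and hence tends to zero in $L^2(dt)$. This proves (7.5) for $a=\psi(\tau)b$ with bounded $\psi$. If $\mathcal F_{T-}=\mathcal F_T$, such functions span a dense subspace of $L^4(\mathcal F'_T)$. A general $a$ may first be conditioned on $\mathcal F_T'$. ∎

The next consequence can be used without computing a tangent model.

**Corollary 7.6.** *Let Assumption 2.1 hold, let $\mathbb G$ be any sub-filtration, and let $\alpha$ be optimal. Suppose some real $\mathcal F_r$-measurable variable $V$ has an a.s. atomless conditional law given $\mathcal G_T$. Then for every $\beta\in\mathbb A$ we have $\mathcal H_t^\beta\ge0$ almost surely, for a.e. $t>r$.*

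*Proof.* Fix a tangent model. We may assume $\beta=\alpha$ on $[0,r]$. Let $(F_i)$ be a finite partition of $\Omega$ according to the value of $V$. By refining it, we can make

$$\eta=\sum_i\mathbb E\big[\mathbb P(F_i\mid\mathcal G_T)^2\big]$$

arbitrarily small. Let $\beta^i$ equal $\beta$ on $F_i$ and $\alpha$ elsewhere. Put $\rho=\sum_i\pm1_{F_i}$, and write $\operatorname{Av}$ for the average over all choices of signs. Let $Y^\rho$ solve (4.2) with the forcing term multiplied by $\rho$. Summing (7.2) over the $\beta^i$ gives

$$0\le\int_0^T\mathbb E\,\mathcal H^\beta_t\,dt+\tfrac T2\operatorname{Av}\mathbb E\,\mathcal N(Y^\rho).\tag{7.6}$$

For a bounded kernel $k$, property (T3) and the inequalities of Hölder and Jensen give

$$\operatorname{Av}\|k(\rho\xi)\|_2^2\le\|k\|_\infty^2\sum_i\big\|e^\star_s(1_{F_i}|\xi|)\big\|_2^2\le\|k\|^2_\infty\|\xi\|_4^2\sqrt\eta.$$

Let $Y^\circ$ solve (4.2) with the kernel parts deleted. Then $\rho Y^\circ$ solves the equation for $Y^\rho$ up to the terms $\mathsf A^\sharp(\rho Y^\circ)$ and $\mathsf S^{k\sharp}(\rho Y^\circ)$. By Gronwall's inequality, $\operatorname{Av}\|Y_s^\rho-\rho Y_s^\circ\|_2^2\le C\sqrt\eta$. Hence $\operatorname{Av}\|kY^\rho_s\|^2_2\to0$ as $\eta\to0$, for every bounded $k$.

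Truncating $\mathsf F^\sharp$ and using (2.1), we see that the last term of (7.6) tends to zero. So $\int_0^T\mathbb E\,\mathcal H^\beta_t\,dt\ge0$. Apply this to the control that equals $\beta$ on $\{\mathcal H^\beta<0\}$ and $\alpha$ elsewhere. ∎

## 8 Three Examples

In each example we test the control $\alpha\equiv0$, for which $p=0$ and $P=0$. In each of them our principle gives the exact threshold for its optimality.

**Example 8.1 (Delay).** Let $d=m=1$, $U=\{0,1\}$, $X_0=0$ and $dX=\alpha\,dW$. Let $\mathcal G_s=\sigma(W_r:r\le(s-h)^+)$ with $0<h<T$. Take $g=0$ and $f=c(s)u-\frac12(\int x\,d\mu)^2$, with $c$ bounded and Borel. If $\bar\alpha$ is the optional projection of $\alpha$ on the filtration of $W$, the Itô isometry gives

$$J(\alpha)=\mathbb E\int_0^T\Big(c(t)\bar\alpha_t-\tfrac12(T-h-t)^+\bar\alpha_t^2\Big)dt.$$

So $0$ is optimal if and only if $c(t)\ge\frac12(T-h-t)^+$ for a.e. $t$.

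For $\beta\equiv1$ we have $\mathsf F^\sharp=-1$ and $\mathcal Y=1$. Formula (7.4) gives $\mathfrak N_t^\beta=-(T-h-t)^+$, so (7.2) is exactly this condition. The common noise weight $\Pi\equiv1$ would give $c(t)\ge\frac12(T-t)$, which is not necessary. Omitting the third term would give only $c\ge0$.

**Example 8.2 (The shape of the spike matters).** Keep these dynamics and let $T=1$. Take $f=cu$ with a constant $c>0$, and $g=-\frac12(\int x\,d\mu)^2$. Let $\mathcal G_s$ be trivial for $s<1$, and let $\mathcal G_1$ be generated by the integrals $\int_0^1e^{2\pi \mathrm i js}\,dW_s$ with $j$ in a symmetric set $S\subset\mathbb Z$. Put

$$\chi(E)=\frac1{|E|}\sum_{j\in S}\Big|\int_Ee^{2\pi \mathrm i js}\,ds\Big|^2.$$

By Remark 4.5, the overlap at time $1$ is $\lim_n\chi(E_n)$ if this limit exists. For $\beta\equiv1$ and $t\le1-\ell_n$, we have $D_n(t)=c-\frac12\chi(E_n)$.

We now choose $S$ together with comb-shaped sets. Let $b_n$ be the $1$-periodic indicator of $[0,1/n)$. Choose a Fejér mean $\phi_n$ of $b_n$, of degree $M_n$, with $\|\phi_n-b_n\|_2\le n^{-2}$. Let $N_n\ge M_n+2^n(2M_n+1)^2$ be a multiple of $n$. Define $E_n\subset[0,1/n)$ and $S$ by

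$$1_{E_n}(s)=b_n(s)b_n(N_ns),\qquad S_n=\{i+N_nj:|i|\le M_n,\ 1\le|j|\le M_n\},\qquad S=\bigcup_nS_n.$$

Then $\|1_{E_n}\|_2=1/n$. The function $\phi_n(s)(\phi_n(N_ns)-1/n)$ has spectrum in $S_n$, and its $L^2$-distance from $1_{E_n}$ is at most $2n^{-2}+n^{-3/2}$. Hence $\chi(E_n)\to1$, and (7.2) gives $c\ge\frac12$. This condition is also sufficient, because $J(\alpha)\ge(c-\frac12)\mathbb E\int_0^1\alpha_s\,ds$.

On the other hand, $\#(S_n\cap[-L,L])/L$ is at most $2^{-n}$ and tends to zero as $L\to\infty$. So $S$ has density zero, and

$$\chi([0,\epsilon])\le\sum_{j\in S}\min\big(\epsilon,(\epsilon j^2)^{-1}\big)\to0\qquad(\epsilon\to0).$$

By Corollary 7.5, the first variation along intervals is $c\,\mathbb E\beta_t\ge0$ for every $\beta$. Thus for $0<c<\frac12$ the zero control satisfies the principle along intervals and violates it along combs. Alternating the two kinds of shapes shows that the subsequence in Theorems 4.2 and 7.2 cannot be dispensed with.

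**Example 8.3 (Common noise).** In the setting of [15], let $d=2$ and $X_0=(0,V)$, where $V=\pm1$ is symmetric. Let $U=\{-1,0,1\}$, $dX^1=\alpha\,dW^{0,1}$ and $dX^2=0$. Take

$$f=c|u|,\qquad g(\mu)=-\tfrac12\Big(\int\sin(x_1)\sin(\pi x_2/2)\,d\mu\Big)^2.$$

Then $\mathfrak P=-V\hat V\,\mathrm e_1\mathrm e_1^\top$, and (7.3) reads

$$c\,\mathbb E\big[|\beta_t|\bigm|\mathcal G_t\big]\ge\tfrac12\,\mathbb E[V\beta_t\mid\mathcal G_t]^2.$$

For constant $\beta$, as in [15, Theorem 6.2], this holds for all $c\ge0$. The choice $\beta=V$ gives $c\ge\frac12$, which is sufficient by the same estimate as in Example 8.2.

## Appendix A. Existence and Uniqueness for the Backward Equations

**Lemma A.1.** *Let $B^1,\dots,B^N$ be real, possibly correlated Brownian motions for a filtration satisfying the usual conditions. Let $\Psi_s(y,z)$ be an affine map of square integrable random vectors, with linear part bounded in $L^2$ uniformly in $s$. Assume that $\Psi$ preserves progressive measurability up to null sets and that $\int_0^T\|\Psi_s(0,0)\|_2^2\,ds<\infty$. Then, for every square integrable terminal value $\xi$, the equation*

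$$-dy_s=\Psi_s(y_s,z_s)\,ds-dM_s,\qquad y_T=\xi,\qquad z^k=d\langle M,B^k\rangle/ds$$

*has a unique solution with $y$ càdlàg, $\mathbb E\sup_s|y_s|^2<\infty$, and $M$ a square integrable martingale starting at zero.*

*Proof.* Given square integrable progressive $(y,z)$, put

$$y'_t=\mathbb E\Big[\xi+\int_t^T\Psi_s(y_s,z_s)\,ds\,\Big|\,\mathcal F_t\Big].$$

Let $M$ be its martingale part and $z'$ the corresponding densities. They exist by the Kunita–Watanabe inequality, which also gives $|z'|^2ds\le N\,d\langle M\rangle$. Denote differences for two inputs by $\Delta$. Itô's formula for $e^{\kappa s}|\Delta y'_s|^2$, with a constant $\kappa>0$, yields

$$\mathbb E\int_0^Te^{\kappa s}\Big(\frac\kappa2|\Delta y'|^2+\frac1N|\Delta z'|^2\Big)ds\le\frac2\kappa\,\mathbb E\int_0^Te^{\kappa s}|\Delta\Psi|^2ds\le\frac C\kappa\,\mathbb E\int_0^Te^{\kappa s}\big(|\Delta y|^2+|\Delta z|^2\big)ds.$$

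For large $\kappa$ the map $(y,z)\mapsto(y',z')$ is a contraction. Doob's inequality bounds the supremum of its fixed point. ∎
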